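# Constantly Many Neighbors Suffice: The Continuum Limit of Eikonal Learning on k-Nearest-Neighbor Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

The graph $p$-eikonal equation is a robust substitute for shortest paths in semi-supervised learning and data depth. Its consistency theory assumes that the degree of the graph grows with the sample size, whereas implementations typically join each point to a fixed number $k$ of nearest neighbors. For fixed $k$, the equation at a vertex stays random and approximates no differential equation.

We prove that the solution nevertheless has a continuum limit. Take $n$ samples from a positive Lipschitz density on a closed $d$-dimensional manifold, and fix any $k\ge k_0(d)$ and $p\in[1,\infty]$. On the giant component, the rescaled solution converges to a constant multiple of a density-weighted geodesic distance. The error is $\tilde O(n^{-1/(d(d+2))})$, uniformly over all vertices and all label sets.

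The main tool is a deterministic inequality for general graphs. Although the solution is not a shortest-path distance, it obeys the dynamic programming principle of one, up to an entropy term.

## 1 Introduction

Graph-based learning joins nearby data points and propagates a few labels along the edges. One can give each point the label that is closest in shortest-path distance, but a single spurious edge can change this distance drastically. Calder and Ettehad (2022) proposed solving the *$p$-eikonal equation* instead:

$$\sum_y w_{xy}\,(u(x)-u(y))_+^p=f(x)^p\quad(x\notin\Gamma),\qquad u=0\ \text{on }\Gamma,$$

where $\Gamma$ is the set of labeled points of one class. The solution can be computed by a variant of Dijkstra's algorithm, and for $p=1$ it is provably robust to added edges. They showed that it converges to a geodesic distance on random geometric graphs of degree $\omega(\log n)$.

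That proof replaces the sum at each vertex by an integral, which is impossible when the sum has a bounded number of terms. Bungert, Calder and Roith (2024) used first-passage percolation to treat a different equation, the graph infinity Laplacian, at degree $\Theta(\log n)$ and uniform density. They left open the extension of such methods to non-uniform densities, to weighted and hop-count distances, and to other graph equations. We address these three directions for nearest-neighbor graphs by answering the following question: *does eikonal learning have a continuum limit when the number of neighbors is constant?*

### 1.1 Our Contributions

**The Continuum Limit:** The answer is yes. We allow edge costs that scale with any power $\kappa\ge0$ of the local distances. This covers unweighted graphs, self-tuning Gaussian weights, Euclidean edge lengths, and reweighting by the nearest-neighbor density estimate. Let $\rho$ be the density of the data on a manifold $M$, and let $u_\Gamma$ be the solution with label set $\Gamma$. Let $d_g$ be the geodesic distance with line element $g\,ds$, where

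$$g=f\,\rho^{(1-\kappa)/d}.$$

The model is defined formally in Section 2.

**Theorem 1.1.** *For every $d\ge2$ there is a constant $k_0(d)$ with the following property. Fix $k\ge k_0(d)$, $p\in[1,\infty]$, and a cost rule of degree $\kappa$. There is $\mu\in(0,\infty)$, depending only on $d,k,p$ and the cost rule, such that for all $M,\rho,f$ the following hold with probability $1-e^{-\Omega(\log^2n)}$.*

1. *One component $X^*$ of the graph has a vertex within $O(n^{-1/d}\log^2n)$ of every point of $M$. Every other component has Euclidean diameter $O(n^{-1/d}\log^2n)$.*
2. *Simultaneously for all nonempty $\Gamma\subseteq X^*$,*

$$\max_{x\in X^*}\Big|n^{(\kappa-1)/d}\,u_\Gamma(x)-\mu\,d_g(x,\Gamma)\Big|\le n^{-\frac1{d(d+2)}}(\log n)^{O(1)}.$$

Given classes $\Gamma_1,\Gamma_2,\dots$, the eikonal classifier outputs $\arg\min_j u_{\Gamma_j}(x)$. The constant $\mu$ does not affect this choice. Hence the classifier agrees with $\arg\min_j d_g(x,\Gamma_j)$ wherever the two smallest distances differ by more than $\tilde O(n^{-1/(d(d+2))})$. Points and labels outside $X^*$ can be moved to their nearest vertex in $X^*$ without changing the rate.

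**One Target Is Almost as Good as Many:** First-passage percolation relies on cutting a shortest path where it crosses a separating set $A$. For $p<\infty$ there is no such path. The solution is the value of an optimal *random* path, which benefits from spreading over many routes. We show that forcing this random path through a single vertex of $A$ costs only about $\sqrt{H\log|A|}$, where $H$ bounds the distance to the vertices of $A$ (Theorem 3.3). In a geometric graph $|A|$ is polynomial in $H$, so the loss is of lower order.

**Scope:** Some lower bound on $k$ is needed, since the 1-nearest-neighbor graph does not percolate (Häggström and Meester, 1996). Our $k_0(d)$ is a sufficiently large constant, not the exact percolation threshold. We do not claim that the exponent is optimal, and we do not treat manifolds with boundary. Appendix A discusses related work.

## 2 Preliminaries

**The Formal Model:** Let $M\subset\mathbb R^{d'}$ be a smooth, compact, connected $d$-dimensional submanifold without boundary. Let $\rho$ and $f$ be positive Lipschitz functions on $M$, with $\rho$ a probability density. We draw $n$ independent points from $\rho$.

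Each point $x$ *lists* its $k$ nearest neighbors in Euclidean distance, and $r(x)$ is the distance to the $k$-th. We write $x\sim y$ if either point lists the other. By the standard covering of $\mathbb R^{d'}$ with narrow cones, all degrees are at most a constant $\Delta=\Delta(d',k)$.

**Definition 2.1 (Cost Rules).** A *cost rule of degree $\kappa\ge0$* gives each ordered pair $x\sim y$ a cost $c_{xy}$. The cost is a function of $|x-y|$, $r(x)$, $r(y)$, and of which endpoints list each other. We require the following for some constant $\Lambda$.

- The cost is homogeneous of degree $\kappa$ in the three distances.
- $\Lambda^{-1}\min\{|x-y|,r(x)\}^\kappa\le c_{xy}\le\Lambda\max\{r(x),r(y)\}^\kappa$.
- If the three distances change by factors of at most $1+\eta\le2$ and the listing is unchanged, then the cost changes by a factor of at most $1+\Lambda\eta$.

The function $u_\Gamma$ vanishes on $\Gamma$, and on the rest of its component it solves

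$$\Big\|\big((u(x)-u(y))_+/c_{xy}\big)_{y\sim x}\Big\|_p=f(x).$$

For $p<\infty$, this is the equation of Section 1 with $w_{xy}=c_{xy}^{-p}$. For $p=\infty$, it describes shortest paths. Implicit constants may depend on all the fixed data above.

**General Graphs:** We can absorb $f$ into the costs. So consider any finite connected graph with degrees at most $\Delta$ and positive costs, not necessarily symmetric. Write $Su(x)$ for the norm displayed above, and $\operatorname{dist}(x,\Gamma)$ for the least total cost of a path from $x$ to $\Gamma$.

Call $u$ *admissible* if $Su\le1$ everywhere and $u\le0$ on $\Gamma$. Let $T(\cdot,\Gamma)$ be the pointwise supremum of the admissible functions, and write $T(x,z)=T(x,\{z\})$. In a disconnected graph we apply this to each component, with $T=\infty$ between components. The proof of the next lemma is deferred to Appendix B.

**Lemma 2.2.** *The function $T(\cdot,\Gamma)$ is admissible. It is the unique solution of $Su=1$ off $\Gamma$ with $u=0$ on $\Gamma$. Moreover,*

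$$\operatorname{dist}(x,\Gamma)/\Delta\le T(x,\Gamma)\le\operatorname{dist}(x,\Gamma),\qquad T(x,\Gamma)\le T(x,z)+T(z,\Gamma).$$

## 3 Arbitrary Graphs

### 3.1 Optimal Random Paths

Let $q$ be the exponent conjugate to $p$. For a random path $\gamma$ of bounded length, let $F(v,y)$ be the expected number of its steps from $v$ to $y$. Define

$$J(\gamma)=\sum_v\big\|(c_{vy}F(v,y))_{y\sim v}\big\|_q .$$

Writing $c(\gamma)$ for the total cost of the path, comparison of $\ell_q$ with $\ell_1$ gives

$$\mathbb E\,c(\gamma)/\Delta\le J(\gamma)\le\mathbb E\,c(\gamma).\tag{1}$$

A set $A$ *separates* $x$ from $\Gamma$ if it meets every path from $x$ to $\Gamma$. In particular, $\Gamma$ itself is such a set.

**Lemma 3.1.** *Let $u=T(\cdot,\Gamma)$.*

*(a) Every random path $\gamma$ from $x$ to $\Gamma$ satisfies $J(\gamma)\ge u(x)$.*

*(b) There is a Markov kernel $Q$, defined off $\Gamma$, that moves only to neighbors with strictly smaller $u$ and has the following property. Let $A$ separate $x$ from $\Gamma$. Let $\gamma$ be the chain started at $x$ and stopped at its first vertex $Z$ in $A$. Then $J(\gamma)=u(x)-\mathbb E\,u(Z)$.*

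*Proof.* For (a), telescoping and Hölder's inequality give

$$u(x)=\sum_{v,y}F(v,y)(u(v)-u(y))\le\sum_v\|(c_{vy}F(v,y))_y\|_q\,Su(v)\le J(\gamma).$$

For (b), fix $v\notin\Gamma$. Since $Su(v)=1$, there is a vector $b\ge0$, supported on the neighbors with $u(y)<u(v)$, such that

$$\|b\|_q=1,\qquad \sum_yb_y\,(u(v)-u(y))/c_{vy}=1.$$

Set $Q(v,y)=t_vb_y/c_{vy}$, where $t_v$ normalizes the row. Then $\|(c_{vy}Q(v,y))_y\|_q=t_v$, and the expected decrease of $u$ in a step from $v$ is also $t_v$.

The chain never repeats a vertex. Hence $F(v,y)=\pi(v)Q(v,y)$, where $\pi(v)$ is the probability that $\gamma$ takes a step from $v$. It follows that $J(\gamma)=\sum_v\pi(v)t_v=u(x)-\mathbb E\,u(Z)$. ∎

We call this the *optimal chain*. For $p=1$ and $c_{xy}=1/P(x,y)$, the equation $Su=1$ is the recursion of Azarmehr, Behnezhad and Ghafari (2026) for optimal hitting times in a Markov chain $P$ with rewinding. In that case $Q$ can be taken to be the chain of accepted states of their non-branching algorithm. Lemma 3.1 is the corresponding statement for every $p$.

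### 3.2 Approximate Dynamic Programming

**Definition 3.2 (Tame Graphs).** For an integer $K\ge\Delta$, a graph is *$K$-tame* if all costs are at most $K$ and every self-avoiding path with $K$ edges costs at least $1/K$.

In such a graph, a self-avoiding path $\gamma$ with $\tau$ edges has $\tau\le K+K^2c(\gamma)$. By (1), a random self-avoiding path therefore satisfies

$$\mathbb E\,\tau\le K^3(1+J(\gamma)).\tag{2}$$

**Theorem 3.3.** *In a connected $K$-tame graph, let $A$ separate $x$ from $\Gamma$, and let $H=\max_{z\in A}T(x,z)$. Then*

$$0\le\min_{z\in A}\big[T(x,z)+T(z,\Gamma)\big]-T(x,\Gamma)\le2K^3\sqrt{(1+H)\log|A|}.$$

*Proof.* The first inequality is in Lemma 2.2. For the second, take $u,Q,\gamma,Z,\pi$ as in Lemma 3.1, and let $\tau$ be the number of steps of $\gamma$. The triangle inequality gives $J(\gamma)=u(x)-\mathbb E\,u(Z)\le H$.

For each vertex $v$ that $\gamma$ can visit, let $h(v)=(h_z(v))_{z\in A}$ be the law of the stopping vertex when the chain starts at $v$. Conditioned on $Z=z$, the path runs from $x$ to $z$, and its expected step counts are

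$$\pi(v)\,Q(v,y)\,h_z(y)/h_z(x).$$

Apply Lemma 3.1(a) with target $z$, and average over $z$ with weights $h_z(x)$:

$$\mathbb E\,T(x,Z)\le\sum_v\pi(v)\sum_z\big\|(c_{vy}Q(v,y)h_z(y))_y\big\|_q .$$

Write $h_z(y)=h_z(v)+(h_z(y)-h_z(v))$, and bound the $\ell_q$ norm of the second part by its $\ell_1$ norm. Since $\sum_zh_z(v)=1$, we obtain

$$\mathbb E\,T(x,Z)\le J(\gamma)+K\sum_{v,y}\pi(v)Q(v,y)\,\|h(y)-h(v)\|_1 .\tag{3}$$

It remains to bound the last sum. Let $\operatorname{Ent}$ denote Shannon entropy. Because $h(v)=\sum_yQ(v,y)h(y)$, Pinsker's inequality gives

$$\sum_yQ(v,y)\|h(y)-h(v)\|_1^2\le2\sum_yQ(v,y)\operatorname{KL}\big(h(y)\,\|\,h(v)\big)=2\Big(\operatorname{Ent}h(v)-\sum_yQ(v,y)\operatorname{Ent}h(y)\Big).$$

Summed with weights $\pi(v)$, the right side telescopes to $2\operatorname{Ent}h(x)\le2\log|A|$. Also $\sum_v\pi(v)=\mathbb E\,\tau$. By Cauchy–Schwarz, the sum in (3) is at most $\sqrt{2\,\mathbb E\tau\log|A|}$. Together with (2), this yields

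$$\mathbb E\big[T(x,Z)+u(Z)\big]\le u(x)+K\sqrt{2K^3(1+H)\log|A|}.$$

Some $z\in A$ does at least as well as the average. ∎

### 3.3 The Necessity of the Error Term

Consider a complete binary tree of depth $H$ with unit costs. Let $x$ be the root, and let $A=\Gamma$ be the set of leaves. Every internal vertex has two neighbors closer to $\Gamma$, so $T(x,\Gamma)=2^{-1/p}H$. For a single leaf $z$, only one neighbor is closer, so $T(x,z)=H$.

For $p<\infty$, the gap is thus $\Theta(H)=\Theta(\sqrt{H\log|A|})$. On graphs of exponential growth, many targets can be better than one by a constant factor. The next section uses polynomial growth to rule this out.

## 4 Homogeneous Point Clouds

We now study a Poisson process $\mathcal P$ of unit intensity on $\mathbb R^d$. For a large parameter $L$, set

$$R=\log^2L,\qquad K=\big\lceil R^{(d+2)(\kappa+1)}\big\rceil,\qquad D=LK^5.$$

The notation $\tilde O$ hides powers of $R$. Write $B_t$ for the ball of radius $t$ around the origin.

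A map $\Phi:B_D\to\mathbb R^{d'}$ is *nearly isometric* if it changes each distance by a factor of at most $1+D^{-d}$. For a finite set $\omega\subset B_D$, let $G(\omega,\Phi)$ be the $k$-nearest-neighbor graph of $\Phi(\omega)$, with costs given by the cost rule. We identify its vertices with $\omega$. A vertex is *deep* if its component contains a vertex at distance at least $R$ from it.

**Theorem 4.1.** *There is $\mu\in(0,\infty)$, depending only on $d,k,p$ and the cost rule, such that the following holds for every nearly isometric $\Phi$. With probability $1-e^{-\Omega(R)}$, all deep vertices $x,y\in B_{L/10}$ of $G(\mathcal P\cap B_D,\Phi)$ satisfy*

$$\big|T(x,y)-\mu|x-y|\big|=\tilde O(\sqrt L).$$

### 4.1 Regular Configurations

We need only crude geometric information about the graph. Appendix B defines the *regular* sets $\omega\subset B_D$, without reference to $\Phi$, and proves the following lemma. This is the only place where $k\ge k_0(d)$ is used.

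**Lemma 4.2.** *The set $\mathcal P\cap B_D$ is regular with probability $1-e^{-\Omega(R)}$. If $\omega$ is regular and $\Phi$ is nearly isometric, then $G=G(\omega,\Phi)$ has the following properties.*

*(a) Every ball of radius $R/10$ contains at most $R^{d+1}$ points, and at least $k+2$ if it lies in $B_D$. All radii $r(x)$ and all edge lengths are at most $R/4$. The graph is $K$-tame.*

*(b) Every point of $B_{0.8D}$ is within $R$ of a deep vertex. Any two deep vertices $x,y\in B_{0.8D}$ are joined inside $B_{0.9D}$ by a path of cost at most $K(1+|x-y|)$.*

*(c) Every path from a vertex $x$ to a vertex $y$ costs at least $|x-y|/K^3-1$.*

These bounds imply that $T$ is determined locally.

**Lemma 4.3.** *Let $G$ be as in Lemma 4.2, and let $x,y\in B_{2L}$ be deep. The optimal chain from $x$ to $y$ stays in $B_{D/2}$.*

*Moreover, let $\tilde G$ be any finite graph with degrees at most $\Delta$. Suppose that the vertices of $\omega\cap B_{0.9D}$ have the same incident edges in $\tilde G$ as in $G$, with costs agreeing up to a factor $\lambda\le2$. Then the two values of $T(x,y)$ agree up to the factor $\lambda$.*

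*Proof.* In either graph, consider a path to $y$ that contains a vertex outside $\omega\cap B_{D/2}$. Apply Lemma 4.2(c) to the part starting at the last such vertex. The path costs at least $D/(8K^3)-1=LK^2/8-1$.

The path from $x$ to $y$ given by Lemma 4.2(b) costs at most $10KL$ in either graph. So every vertex $v$ visited by either optimal chain satisfies

$$\operatorname{dist}(v,y)\le\Delta\,T(v,y)\le\Delta\,T(x,y)\le10\Delta KL.$$

For large $L$, both chains therefore stay in $B_{D/2}$. Each is then a random path in the other graph, and Lemma 3.1 gives the comparison. ∎

### 4.2 Concentration

A local change to the graph matters only in proportion to the probability that the optimal chain passes nearby.

**Lemma 4.4.** *Let $G$ and $G'$ be two graphs as in Lemma 4.2. Let $x,y\in B_{2L}$ be deep in $G$. For each unit grid cube $I$, let $\alpha_I$ be the probability that the optimal chain from $x$ to $y$ in $G$ comes within $4R$ of $I$. Then $\sum_I\alpha_I^2=\tilde O(L)$.*

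*Let $x',y'$ be deep in $G'$ and within $2R$ of $x,y$, respectively. Let $\mathcal I$ be a family of unit cubes. Suppose that every edge of $G$ with both endpoints farther than $R$ from all these cubes is an edge of $G'$, with cost at most $\lambda$ times its cost in $G$. Then*

$$T_{G'}(x',y')\le\lambda\,T_G(x,y)+\tilde O\Big(1+\sum_{I\in\mathcal I}\alpha_I\Big).$$

*Proof.* By (2) and Lemma 4.2(b), the chain takes $\tilde O(L)$ steps in expectation. Hence $\sum_I\alpha_I^2\le\sum_I\alpha_I=\tilde O(L)$.

Cut a realization of the chain into pieces, ending each piece when it first reaches distance at least $R$ from its start. The last piece may be incomplete. Call a complete piece *intact* if its start is farther than $4R$ from all cubes of $\mathcal I$. An intact piece is a path in $G'$, so both its endpoints are deep in $G'$.

Keep the intact pieces. Replace each cut vertex that is not a deep vertex of $G'$ by one that is, within distance $R$. Use Lemma 4.2(b) in $G'$ to bridge the other pieces and to attach $x'$ and $y'$. Each bridge costs $\tilde O(1)$.

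The chain is self-avoiding, and only $\tilde O(1)$ vertices lie within $4R$ of a given cube. So the expected number of bridges is $\tilde O(1+\sum_{I\in\mathcal I}\alpha_I)$.

Finally, $J$ is monotone and subadditive in the step counts $F$. The retained steps contribute at most $\lambda T_G(x,y)$, and the bridges contribute at most their expected cost. Lemma 3.1(a) completes the proof. ∎

To use rotation invariance, we pass to the infinite $k$-nearest-neighbor graph of $\mathcal P$. Define $T$ on it as the infimum over finite induced subgraphs. Note that enlarging a subgraph can only decrease $T$.

Suppose that $\omega=\mathcal P\cap B_D$ is regular. A point outside $B_D$ cannot list a point of $B_{0.9D}$, because a ball of radius $R/10$ between them contains $k+2$ closer points. Thus the infinite graph agrees with $G(\omega,\mathrm{id})$ at all vertices of $B_{0.9D}$. By Lemma 4.3, the two values of $T$ agree for deep pairs in $B_{2L}$.

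For $a\in\mathbb R^d$, let $\bar a$ be the nearest deep vertex of the infinite graph. The law of $T(\bar a,\bar b)$ depends only on $|a-b|$. Denote its median by $m_L(|a-b|)$.

**Lemma 4.5.** *Let $\mathcal E_L$ be the event that $\mathcal P\cap B_D$ is regular and that*

$$|T(x,y)-m_L(|x-y|)|=\tilde O(\sqrt L)\quad\text{for all deep }x,y\in B_L.$$

*With a suitable implicit factor, $\Pr[\mathcal E_L]\ge1-e^{-\Omega(R)}$. Moreover, $m_L$ is bounded on $[0,3L]$, and it changes by $\tilde O(\sqrt L)$ when its argument changes by $O(R)$.*

*Proof.* We use the convex distance inequality of Talagrand (1995). For an event $\mathcal A$ in a product probability space, define

$$d_T(\omega,\mathcal A)=\sup_{\alpha\ge0,\ \|\alpha\|_2\le1}\ \inf_{\omega'\in\mathcal A}\ \sum_{I:\,\omega_I\ne\omega'_I}\alpha_I.$$

The inequality states that $\Pr[\mathcal A]\Pr[d_T(\cdot,\mathcal A)\ge t]\le e^{-t^2/4}$. Our coordinates are the restrictions of $\omega=\mathcal P\cap B_D$ to the unit cubes.

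Fix $a,b\in B_{1.5L}$. For regular $\omega$, the value $T(\bar a,\bar b)$ is a function $\theta(\omega)\le\tilde O(L)$. Take regular $\omega,\omega'$ with no ties among distances. Lemma 4.4 applies with $\lambda=1$ and with $\mathcal I$ the cubes on which they differ:

$$\theta(\omega')\le\theta(\omega)+\tilde O\Big(1+\sum_{I:\,\omega_I\ne\omega'_I}\alpha_I(\omega)\Big),\qquad\|\alpha(\omega)\|_2=\tilde O(\sqrt L).$$

Hence there is $E=\tilde O(\sqrt L)$ with the following property for every $s$. Each regular $\omega$ with $\theta(\omega)\le s$ has convex distance at least $\sqrt R$ from the regular sets with $\theta\ge s+E$. It follows that

$$\Pr[\text{regular},\ \theta\le s]\cdot\Pr[\text{regular},\ \theta\ge s+E]\le e^{-R/4}.$$

Take first $s$, and then $s+E$, equal to the median. This gives $|T(\bar a,\bar b)-m_L(|a-b|)|\le E$ with probability $1-e^{-\Omega(R)}$.

On the regular event, moving $a$ or $b$ by $O(R)$ changes $T(\bar a,\bar b)$ by $\tilde O(1)$. This follows from the triangle inequality and Lemma 4.2(b), and it proves the claim about $m_L$. It also reduces $\mathcal E_L$ to a union bound over the $L^{O(1)}$ pairs of integer points in $B_{1.5L}$. Since $R=\log^2L$, that union bound succeeds. ∎

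### 4.3 The Limiting Constant

*Proof of Theorem 4.1.* We write $\lesssim$, $\gtrsim$ and $\approx$ for relations that hold up to an additive $\tilde O(\sqrt L)$, and abbreviate $m=m_L$.

**The median is almost additive.** Fix a configuration in $\mathcal E_L$ and a deep vertex $x\in B_R$. Let $0\le s\le t\le0.9L$. Choose deep vertices $z_0$ and $y$ within $R$ of $x+se_1$ and $x+(t+R)e_1$, respectively. The triangle inequality through $z_0$ gives

$$m(t)\lesssim m(s)+m(t-s).$$

For the reverse inequality, let $A$ consist of the vertices $z$ in the component of $x$ with $s\le|z-x|\le s+R$. These vertices are deep, and $A$ separates $x$ from $y$. We have $|A|\le L^{O(1)}$ and $\max_{z\in A}T(x,z)=\tilde O(L)$. Theorem 3.3, applied in $G(\omega,\mathrm{id})$, gives $z\in A$ with

$$m(t)\gtrsim m(s)+T(z,y).$$

Since $T\ge0$, we conclude that $m(t)\gtrsim m(s)$ whenever $s\le t\le0.9L$.

Now suppose $t\le L/4$. Then $t-s-R\le|z-y|\le0.9L$, so this near-monotonicity gives $T(z,y)\approx m(|z-y|)\gtrsim m(t-s)$. Thus there is $E=\tilde O(\sqrt L)$ such that

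$$|m(t)-m(s)-m(t-s)|\le E\qquad(0\le s\le t\le L/4).\tag{4}$$

**The median is almost linear.** Put $\mu_L=m(L/4)/(L/4)$ and $\psi(t)=m(t)-\mu_Lt$. Let $U=\sup_{[0,L/4]}|\psi|$, which is finite.

For $t\le L/8$, inequality (4) gives $2|\psi(t)|\le U+E$. For $t\ge L/8$, it gives $|\psi(t)|\le|\psi(L/4-t)|+E$, because $\psi(L/4)=0$. Hence $U\le(U+E)/2+E$, that is, $U\le3E$. On $\mathcal E_L$, we therefore have $T(x,y)\approx\mu_L|x-y|$ for all deep $x,y\in B_{L/8}$.

**The slopes converge.** Let $L\le L'\le2L$, and take a configuration in $\mathcal E_L\cap\mathcal E_{L'}$. Choose $x,y\in B_{L/8}$ that are deep at both scales and have $|x-y|\ge L/8$. Comparing the two estimates of $T(x,y)$ gives $|\mu_L-\mu_{L'}|=\tilde O(L^{-1/2})$.

Summing over dyadic scales shows that $\mu_L$ has a finite limit $\mu$, with $|\mu_L-\mu|=\tilde O(L^{-1/2})$. Lemma 4.2(c) gives $\mu\ge K^{-3}-\tilde O(L^{-1/2})$, which is positive for large $L$. This proves the theorem for $\Phi=\mathrm{id}$, even in $B_{L/8}$.

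**Small distortions do not matter.** Let $\eta=D^{-d}$. Call a point *ambiguous* if the distance to its $(k+1)$-st neighbor is at most $R$ and at most $(1+\eta)^2$ times the distance to its $k$-th neighbor.

For regular $\omega$, an unambiguous point has the same list in $G(\omega,\mathrm{id})$ and in $G(\omega,\Phi)$. So the two graphs have the same edges between unambiguous points, with costs agreeing up to a factor $1+O(\eta)$.

Around a Poisson point, let $V_j$ be the volume of the ball that reaches the $j$-th neighbor. Then $V_{k+1}-V_k$ is a standard exponential variable independent of $V_k$, and $\mathbb EV_k=k$. So the point is ambiguous with probability $O(\eta)$, and $B_{0.9D}$ contains $O(1)$ ambiguous points in expectation.

Tile space with cubes of side $R$. Whether a cube contains an ambiguous point depends only on its $R$-neighborhood. These events therefore split into $O(1)$ independent families. By a Chernoff bound, with probability $1-e^{-\Omega(R)}$ at most $R$ of the cubes contain an ambiguous point of $B_{0.9D}$.

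Apply Lemma 4.4 in both directions, with $\mathcal I$ the unit cubes that contain ambiguous points. The chains stay in $B_{D/2}$, so only $\tilde O(1)$ of these cubes have $\alpha_I>0$. The values of $T$ at corresponding deep vertices thus differ by $\tilde O(1+\eta L)=\tilde O(1)$. ∎

## 5 Data on a Manifold

We now prove Theorem 1.1. The idea is to use charts so small that the sample inside each is statistically close to a homogeneous process. Theorem 3.3 then assembles the local estimates.

*Proof of Theorem 1.1.* Take $L=n^{2/(d(d+2))}/(\log n)^{C}$, with $C$ large enough that $D\le n^{2/(d(d+2))}/\log n$. Then $R=\Theta(\log^2n)$. The quantity $\varepsilon=Dn^{-1/d}$ satisfies

$$\varepsilon^2D^d=o(1),\qquad\text{and in particular}\qquad\varepsilon\le L^{-1/2}.\tag{5}$$

**Local charts.** First replace the sample by a Poisson process of intensity $n\rho$. For $a\in M$, let $N_a=(n\rho(a))^{1/d}$, and use the chart $v\mapsto\exp_a(v/N_a)$ on $B_D$.

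On a ball of radius $O(\varepsilon)$, the exponential map changes volumes and ambient distances by factors $1+O(\varepsilon^2)$. By (5), the map $\Phi_a(v)=N_a\exp_a(v/N_a)$ is nearly isometric.

The process pulled back to $B_D$ has intensity $\iota=1+O(\varepsilon)$. Its likelihood ratio with respect to the unit-intensity process has second moment

$$\exp\int_{B_D}(\iota-1)^2=\exp\big(O(\varepsilon^2D^d)\big)\le2.$$

By Cauchy–Schwarz, regularity and the conclusion of Theorem 4.1 hold in this chart with probability $1-e^{-\Omega(R)}$.

Take a union bound over an $n^{-1/d}$-net of $O(n)$ centers $a$. Then condition on the process having exactly $n$ points, which multiplies the failure probability by $O(\sqrt n)$. All charts have both properties with probability $1-e^{-\Omega(\log^2n)}$. The rest of the proof is deterministic.

**The giant component.** Every sample point is near the center of a chart, so $r(x)=O(Rn^{-1/d})$ for all $x$. Hence the full graph agrees with the graph of each chart at the vertices of $B_{0.9D}$.

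By Lemma 4.2(b), the deep vertices in $B_{0.8D}$ lie in one component, which has diameter $\Omega(\varepsilon)$ in $M$. A vertex of this component near the center is also deep in the charts of neighboring centers. Since $M$ is connected, all charts give the same component $X^*$. A vertex outside $X^*$ is not deep in the chart of its nearest center. Together with Lemma 4.2(b), this proves part 1.

**The local estimate.** Give the full graph the costs $n^{\kappa/d}f(x)c_{xy}$, and let $T$ now refer to these costs. Thus $T(\cdot,\Gamma)=n^{\kappa/d}u_\Gamma$. In the chart at $a$, these costs equal the chart's costs times

$$f(a)\,\rho(a)^{-\kappa/d}\,(1+O(\varepsilon)).$$

In particular, the full graph is $O(K)$-tame.

Let $\delta(x,y)=\mu n^{1/d}d_g(x,y)$. For points of the chart with coordinates $v,v'$, the Lipschitz continuity of $g$ gives

$$\delta(x,y)=\mu f(a)\,\rho(a)^{-\kappa/d}\,|v-v'|\,(1+O(\varepsilon)).$$

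Let $L_0$ be a sufficiently small constant multiple of $L$. Any pair with $\delta(x,y)\le2L_0$ lies in the ball $B_{L/10}$ of some chart. Combine Theorem 4.1 with Lemma 4.3, and note that $\varepsilon L\le\sqrt L$ by (5). We obtain

$$|T(x,y)-\delta(x,y)|=\tilde O(\sqrt L)\qquad\text{for all }x,y\in X^*\text{ with }\delta(x,y)\le2L_0.\tag{6}$$

**The upper bound.** Fix $x\in X^*$ and a nonempty $\Gamma\subseteq X^*$. Cut a minimizing geodesic from $x$ to $\Gamma$ into $O(n^{1/d}/L)$ pieces of $\delta$-length at most $L_0$. Move each cut point to a vertex of $X^*$ within $\delta$-distance $O(R)$. The triangle inequality and (6) give

$$T(x,\Gamma)\le\delta(x,\Gamma)+\tilde O(n^{1/d}L^{-1/2}).$$

**The lower bound.** Suppose that $\delta(x,\Gamma)\ge L_0$. Edges have $\delta$-length $O(R)$, so the set

$$A=\{z\in X^*:L_0\le\delta(x,z)\le2L_0\}$$

separates $x$ from $\Gamma$. We have $|A|\le n$, and $\max_{z\in A}T(x,z)=O(L)$ by (6). Theorem 3.3 and (6) give $z\in A$ with

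$$T(x,\Gamma)-T(z,\Gamma)\ge\delta(x,z)-\tilde O(\sqrt L)\ge(1-\xi)\,\delta(x,z),$$

where $\xi=\tilde O(L^{-1/2})$ does not depend on $x$ or $\Gamma$.

Repeat this step from $z$. The value of $T(\cdot,\Gamma)$ strictly decreases, so we eventually reach a vertex within $\delta$-distance $L_0$ of $\Gamma$. Summing the steps gives

$$T(x,\Gamma)\ge(1-\xi)\big(\delta(x,\Gamma)-L_0\big).$$

This also holds trivially when $\delta(x,\Gamma)<L_0$.

Finally, divide both bounds by $n^{1/d}$. Since $L_0n^{-1/d}\le\varepsilon\le L^{-1/2}$, the error is $\tilde O(L^{-1/2})=n^{-1/(d(d+2))}(\log n)^{O(1)}$. ∎

## A Comparison to Related Work

**Graph Equations:** The closest result is that of Calder and Ettehad (2022). For graphs of connection radius $\epsilon$ on a Euclidean domain, they bound the error by $O(\sqrt\epsilon+(n\epsilon^{p+d})^{1/p}+\lambda)$, with failure probability $O(n^2e^{-\Omega(n\epsilon^d\lambda^2)})$. Convergence thus requires the degree $n\epsilon^d$ to be $\omega(\log n)$. Fadili, Forcadel and Zantout (2024) treat a related eikonal scheme on manifolds, also with growing degree. Armstrong and Venkatraman (2023) reach bounded average degree for the linear graph Laplacian on homogeneous point clouds. To our knowledge, no continuum limit at bounded degree was known for the $p$-eikonal equation with $p<\infty$.

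**Shortest Paths:** Alamgir and von Luxburg (2012) found the limit of shortest paths in $k$-nearest-neighbor graphs with growing $k$. Hwang, Damelin and Hero (2016) and García Trillos et al. (2024) study power-weighted shortest paths on manifolds by local comparison with a homogeneous process, as we do in Section 5. The case $p=\infty$ of our theorem is close to this literature, and there Theorem 3.3 holds with no error.

**Techniques:** Using convex distance for first-passage times is due to Talagrand (1995). Deriving a rate from concentration and symmetry follows Alexander (1993) and Howard and Newman (2001). The block argument in Appendix B is of the kind used by Antal and Pisztora (1996). Maximal subsolutions play the role of distances in stochastic homogenization, as in Armstrong and Cardaliaguet (2015). The entropy bound on the variation of a martingale of probabilities, used after (3), is due to Neyman (2013). Our contribution in Theorem 3.3 is to apply it to the conditioned optimal chain, which makes the first-passage arguments available for $p<\infty$.

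## B Omitted Proofs

### Proof of Lemma 2.2

An admissible function satisfies $u(x)-u(y)\le c_{xy}$ on every edge, so it is at most $\operatorname{dist}(\cdot,\Gamma)$. The function $\operatorname{dist}(\cdot,\Gamma)/\Delta$ is admissible. This proves the two-sided bound, and shows that $T=0$ on $\Gamma$.

The quantity $Su(x)$ is continuous in $u$, nondecreasing in $u(x)$, and nonincreasing in every other value. Hence maxima and limits of admissible functions are admissible, and so is $T$. If $ST(x)<1$ at some $x\notin\Gamma$, we could raise $T(x)$ slightly and remain admissible. Thus $T$ solves the equation.

Let $u$ be another solution. Every vertex off $\Gamma$ has a neighbor with smaller $u$, so $u\ge0$. It follows that $u$ is admissible, and hence $u\le T$. Suppose that $\theta T-u$ has a positive maximum at $x$ for some $\theta\in(0,1)$. Then $x\notin\Gamma$ and $\theta=\theta\,ST(x)\ge Su(x)=1$, a contradiction. So $u=T$.

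Finally, $T(\cdot,\Gamma)-T(z,\Gamma)$ is admissible for the target $\{z\}$, which gives the triangle inequality. ∎

### Proof of Lemma 4.2

**Regular sets.** Tile $\mathbb R^d$ with closed cubes of side $\sigma$, called *cells*. Choose integers $M_1,M_2$, depending only on $d$, such that:

- every ball of radius $3\sqrt d\,\sigma$ meets at most $M_1$ cells;
- every ball of radius $M_2\sigma$ contains at least $5M_1$ cells.

Set $\sigma^d=k/(2M_1)$. We may assume $\sigma\ge1$ and $k\ge4$. A cell is *balanced* if it contains between $\sigma^d/2$ and $2\sigma^d$ points. It is *good* if all cells within distance $(4M_2+6\sqrt d)\sigma$ of it are balanced. Let $Y$ be the union of the cells that meet $B_{0.9D}$ and are not good.

We call $\omega$ *regular* if the point counts in (a) hold and every connected component of $Y$ has diameter at most $R/10$.

**Probability.** By Poisson tail bounds and a union bound over a grid of centers, the point counts fail with probability at most $O(D^d)e^{-\Omega(R^d)}$.

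A component of $Y$ with diameter above $R/10$ contains a connected set of $j=\Omega(R)$ cells. There are at most $C_d^{\,j}$ such sets containing a given cell, where $C_d$ depends only on $d$. Each contains at least $j/C_d$ cells whose goodness events are independent.

The probability that a cell is not good tends to zero as $k\to\infty$. So for $k\ge k_0(d)$, a large component exists with probability at most $O(D^d)2^{-j}$. Since $\log D=O(\sqrt R)$, both failure probabilities are $e^{-\Omega(R)}$.

From now on $\omega$ is regular. The map $\Phi$ changes distances by at most $2/D$, which is smaller than the slack in each comparison below.

**Parts (a) and (c).** For every $x\in B_D$, the ball of radius $R/5$ around $x$ contains a ball of radius $R/10$ lying in $B_D$. Hence all radii and edge lengths are at most $R/4$, and all costs are at most $\Lambda R^\kappa\le K$.

Consider a self-avoiding path $x_0,\dots,x_N$ with $N=\lceil R^{d+1}\rceil+k$. Measuring distances after applying $\Phi$, let

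$$t=\max_{i<N}\ \min\{|x_i-x_{i+1}|,\ r(x_i)\}.$$

We claim that $r(x_i)\le kt$ for $i\le N-k$. If the next $k$ edges all have length at most $t$, they provide $k$ points within $kt$ of $x_i$. Otherwise, the first longer edge starts at a vertex that is within $(k-1)t$ of $x_i$ and has radius at most $t$. The claim then follows because $r$ is 1-Lipschitz.

So the first $N-k$ edges have length at most $kt$. Their vertices are too many to fit in a ball of radius $R/10$, which forces $t=\Omega(R^{-d})$. Some edge therefore costs $\Omega(R^{-d\kappa})\ge1/K$. Since $N\le K$, the graph is $K$-tame.

For (c), erase the loops of the path. At least $|x-y|/K$ edges remain, and the bound $\tau\le K+K^2c(\gamma)$ gives the claim.

**Two facts about good cells.** First, points in equal or touching good cells are adjacent. Indeed, two such points are within $2\sqrt d\,\sigma$ of each other, and the ball of radius $3\sqrt d\,\sigma$ around either contains at most $2M_1\sigma^d=k$ points.

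Second, suppose that the segment of an edge $xy$ meets a good cell at a point $a$. We claim that $x$ and $y$ are joined to the points of that cell by $O(1)$ edges.

Say $x$ lists $y$, and suppose that $|x-y|\ge4M_2\sigma$. Choose $a'$ on the segment, within $2M_2\sigma$ of $a$ and at least $2M_2\sigma$ from $y$. The ball of radius $M_2\sigma$ around $a'$ contains at least $5M_1\sigma^d/2\ge k+1$ points, all closer to $x$ than $y$ is. This contradicts the listing.

So $|x-y|<4M_2\sigma$. All cells near the segment are therefore balanced, and the argument for the first fact joins consecutive cells along it.

**Part (b).** The *filling* of a component of $Y$ is its union with the bounded components of its complement. It has the same diameter as the component. We use two standard facts about $\mathbb R^d$ for $d\ge2$:

- The fillings of two disjoint compact connected sets are nested or disjoint.
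- The boundary of a filling is connected. This is the unicoherence of $\mathbb R^d$: two closed connected sets that cover $\mathbb R^d$ have connected intersection.

Call a point *exposed* if it lies in no filling. The maximal fillings are finitely many disjoint compact sets. So every connected set of diameter above $R/10$ contains an exposed point.

Inside $B_{0.9D}$, every exposed point lies in a good cell. So does every boundary point of a filling, since it is a limit of points outside $Y$.

Let $a,a'\in B_{0.85D}$ be exposed. Follow the segment from $a$ to $a'$. On meeting a maximal filling, go along its boundary to the last point of the segment in that filling. This produces a connected set that lies within $R/10$ of the segment and is covered by good cells. By the first fact, the points in the cells of $a$ and $a'$ are joined by a path with

$$O\big(R^{d-1}(R+|a-a'|)\big)$$

edges. Taking $a'$ far from $a$ shows that the points in the cell of $a$ are deep. Every point of $B_{0.8D}$ has an exposed point within $R/2$, and hence a deep vertex within $R$.

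Finally, let $x\in B_{0.8D}$ be deep. Follow a self-avoiding path from $x$ until it first reaches distance at least $R$. This path has $O(R^{d+1})$ edges, and one of its segments contains an exposed point. By the second fact, $x$ is joined to the cell of that point.

Doing the same for $y$ joins $x$ to $y$ inside $B_{0.9D}$ with $O(R^{d+1}(1+|x-y|))$ edges. Each costs at most $\Lambda R^\kappa$, so the total is at most $K(1+|x-y|)$. ∎
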